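# The Price of Hölder-Norm Control in Smooth Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent uniform convergence guarantees for smoothly activated deep neural networks (smooth DNNs) concern networks of width $W$ and depth $D$ whose Hölder norm of every order $\mathfrak m$ is at most $(A\mathfrak m)^{\mathfrak m}$. This paper determines the size and approximation power of that class. For SiLU, GELU and Mish networks on $[0,1]^d$, the metric entropy is, up to logarithms,
$$\min\bigl\{A^d,\ W^2D\,(A^d/W)^{1/(d+1)}\bigr\}$$
until this quantity reaches $W^2D^2$. The weights may be exponentially large, and their magnitude enters only through its double logarithm. The second term describes a new phase, in which smoothness of the output limits how many bits a network can extract from each weight. We deduce sharp approximation rates for hierarchical composition models and the exact effective sample size. In particular, the rate $(WD)^{-2\alpha/d}$ for $\alpha$-smooth targets is compatible with Hölder-norm control if and only if $A$ is at least $(WD)^{2/d}\vee D(WD)^{1/d}$, up to logarithms. Even with unrestricted weights, $A$ must grow almost linearly in the depth.

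## 1 Introduction

Deep ReLU networks approximate $\alpha$-smooth functions of $d$ variables at the rate $(WD)^{-2\alpha/d}$ [Yar18, LSYZ21]. They have only about $W^2D$ weights, and they reach this rate by storing about $D$ bits in each one, using the bit extraction of [BMM98]. The same rate holds for smooth activations [ZLZ24], with simultaneous approximation of a fixed number of derivatives [YH25].

Ding, Li, Liu and Xue [DLLX26] combine this rate with interpolation inequalities to obtain uniform convergence of smooth DNN estimators. Their estimators range over networks satisfying
$$\|f\|_{C^{\mathfrak m}([0,1]^d)}\le (A\mathfrak m)^{\mathfrak m}\qquad\text{for all integers }\mathfrak m\ge1. \tag{1}$$
Their Theorem 4.10 gives bounds of this type outside a set of small measure. Their Assumption 5.2 then requires the best approximator to satisfy (1) on the whole cube. They control the complexity of the class by the pseudo-dimension bound $D^4W^6$, which rests on [KM97].

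How large must $A$ be, and how large is the resulting class? Functions satisfying (1) are analytic with radius about $1/A$, so their entropy is at most about $A^d$ [KT59]. A related analyticity barrier for shallow networks appears in [Att26]. This bound ignores the architecture, while pseudo-dimension bounds ignore (1). One might therefore expect the answer $A^d\wedge W^2D^2$. We show that it can be polynomially smaller.

We make three contributions.

- **The entropy of the constrained class.** Theorem 3.1 gives matching bounds up to the point where the entropy reaches $W^2D^2$. For bounded width, the scaling that optimizes the rates of [DLLX26], the bounds continue to match beyond that point.
- **Bit extraction with no exceptional set.** Theorem 3.2 constructs optimal networks that remain bounded on a complex neighborhood of the whole cube. This controls derivatives of all orders at once.
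- **Sharp limits for approximation and estimation.** Section 4 gives the approximation rate under (1), the smallest $A$ that preserves the unconstrained rate, and the effective sample size.

Several ingredients are borrowed. That low-order Taylor coefficients of a circuit are low-degree polynomials in few parameters is an idea from algebraic complexity [Str74, Sch78]. Analytic continuation by conformal mapping is classical; see [Tre20] for its exponential cost. We count sign patterns as in [GJ95], using the refined bound of [BB12]. Staggered grids, polynomial iterations for thresholding and decoding, and the emulation of products by smooth activations come from [Yar18, YZ20, KS97]. The new steps are a count that balances continuation distance against the number of base points, a two-precision treatment of the activation, and a decoder stabilized by nested holomorphic cutoffs.

Section 2 defines the class, Section 3 determines its entropy, Section 4 treats approximation and estimation, and Section 5 concludes. All proofs are in the Supplementary Material.

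We write $\Omega=[0,1]^d$, and $\Omega^\rho$ for the set of $z\in\mathbb C^d$ with $\|z-x\|_\infty\le\rho$ for some $x\in\Omega$. The norm $\|f\|_{C^{\mathfrak m}}$ is the maximum of the uniform norms of derivatives of order below $\mathfrak m$ and the Lipschitz constants of those of order $\mathfrak m-1$. Constants may depend on $d$, the activation and the target class. The symbol $\lesssim_{\log}$ also hides fixed powers of $\log(WDA)$, $\log(1/\varepsilon)$, $\log n$ and, for a finite weight bound $B$, $\log\log B$.

## 2 Smooth DNNs with Hölder-Norm Control

This section specifies the activations and the network class.

**Assumption 2.1.** The activation $\sigma:\mathbb R\to\mathbb R$ is not affine and extends holomorphically to a strip $|\Im z|<\rho_0$. There are real affine functions $\sigma_\pm$ such that $|\sigma(z)-\sigma_\pm(z)|\le Ce^{-c|z|}$ on the part of the strip where $\pm\Re z\ge0$.

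We assume this throughout. SiLU, GELU and Mish satisfy it with $\sigma_-=0$ and $\sigma_+(z)=z$. They are also *Pfaffian* [DLLX26, Proposition 4.2]: $\sigma$ is a polynomial in $z$ and in analytic functions $\psi_1,\dots,\psi_r$, where each $\psi_i'$ is a polynomial in $z,\psi_1,\dots,\psi_i$.

We allow the feedforward and residual architectures of [DLLX26, Definition 3.3], with standard or gated activations. The upper bounds use only that each is a fixed sequence of $k=O(WD)$ gates with $P=O(W^2D)$ parameters. A gate is one of the following:

- an input coordinate;
- an affine combination of earlier gates, with parameters as coefficients;
- a sum or product of two earlier gates;
- $\sigma$ applied to an earlier gate.

The constructions use only standard feedforward networks, which alternate affine maps with $D$ layers of $W$ activations.

**Definition 2.2.** For $W,D,A\ge2$ and $B\in[16,\infty]$, let $\mathcal F=\mathcal F(D,W;A,B)$ consist of the networks that satisfy (1) and whose parameters, and gate values on $\Omega$, are at most $B$ in absolute value. Let $H(\varepsilon)$ be the logarithm of its $\varepsilon$-covering number in $L^\infty(\Omega)$.

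The class in [DLLX26] is the case $B=\infty$. Condition (1) restricts only the output, so hidden neurons may oscillate rapidly. Our constructions require
$$W\ge C_*,\qquad D\wedge A\ge\log^{C_*}(WDA),\qquad \log B\ge (WDA)^{C_*}, \tag{2}$$
for a sufficiently large constant $C_*$. With equality in the last condition, $\log\log B$ is an ordinary logarithmic factor.

## 3 Theoretical Properties of the Constrained Class

Section 3.1 gives the entropy bounds, and Section 3.2 gives the construction that attains them.

### 3.1 Metric Entropy

Define
$$E_d=A^d\wedge W^2D\Bigl(\frac{A^d}{W}\Bigr)^{\frac1{d+1}},\qquad E_d'=A^d\wedge W^2D\Bigl(\frac{A^d}{W}\Bigr)^{\frac1d}.$$

**Theorem 3.1.** Let $0<\varepsilon<1/2$.

1. If $B<\infty$, then $H(\varepsilon)\lesssim_{\log}E_d\wedge W^3D^2$.
2. If (2) holds and $\varepsilon\le\varepsilon_0(d)$, then $H(\varepsilon)\gtrsim_{\log}E_d\wedge W^2D^2$.
3. If $\sigma$ is Pfaffian and $B=\infty$, then $H(\varepsilon)\lesssim_{\log}E_d'$.

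When $W<D^{d-1}$, the first two parts give three phases.

| Range of $A$ | Entropy, up to logarithms |
|---|---|
| $A^d\le W(WD)^{1+1/d}$ | $A^d$ |
| $W(WD)^{1+1/d}\le A^d\le WD^{d+1}$ | $W^2D\,(A^d/W)^{1/(d+1)}$ |
| $A^d\ge WD^{d+1}$ | between $W^2D^2$ and $W^3D^2$ |

The middle exponent comes from the following balance. Cut $\Omega$ into cubes of side $L/A$. On each cube, the network is determined approximately by its derivatives of order up to about $e^{CL}$ at one point. The proof shows that this costs about $L$ bits per parameter and a logarithmic number of bits per gate in each cube. The total is $PL+k(A/L)^d$, and the two terms balance at $L^{d+1}=A^d/W$.

### 3.2 Approximators with Controlled Hölder Norms

**Theorem 3.2.** For every $\kappa\ge1$ there are constants $C$ and $C_*$ with the following property. Suppose that (2) holds and
$$1\le m^d\le (E_d\wedge W^2D^2)/\log^{C}(WDA).$$
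Let $g$ be real on $\mathbb R^d$, and holomorphic and bounded by $1$ on the tube $\|\Im z\|_\infty<1/m$. Then some feedforward network $\phi\in\mathcal F$ satisfies $\|\phi-g\|_{L^\infty(\Omega)}\le(WDA)^{-\kappa}$.

Ordinary bit extraction oscillates exponentially often where the input passes from one cell to the next. We avoid this by switching on the decoding steps one at a time, each over a distance of about $1/A$. A cell of side $L/A$ has room for about $L$ steps, which matches the upper bound.

## 4 Approximation and Estimation under Hölder-Norm Control

Section 4.1 treats the approximation error, and Section 4.2 the statistical error.

### 4.1 Approximation Error

Fix $C_0>0$ and a finite nonempty set $\mathscr P\subset\mathbb N_+\times\{1,\dots,d\}$. A *component* is a function $g$ with $\|g\|_{C^\beta(\mathbb R^t)}\le C_0$ for some $(\beta,t)\in\mathscr P$. A level-one function is a component applied to $t$ coordinates. A level-$\ell$ function is a component applied to $t$ functions of level $\ell-1$. Let $\mathcal H$ be the resulting hierarchical composition model at a fixed level, and put
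$$\gamma^*=\min_{(\beta,t)\in\mathscr P}\frac\beta t,\qquad \mathrm{App}=\sup_{f_0\in\mathcal H}\ \inf_{\phi\in\mathcal F}\|\phi-f_0\|_{L^\infty(\Omega)}.$$

**Theorem 4.1.** If $B<\infty$ and (2) holds, then
$$\max_{(\beta,t)\in\mathscr P}(E_t\wedge W^3D^2)^{-\beta/t}\ \lesssim_{\log}\ \mathrm{App}\ \lesssim_{\log}\ \max_{(\beta,t)\in\mathscr P}(E_t\wedge W^2D^2)^{-\beta/t}.$$
The lower bound does not need (2). If $\sigma$ is Pfaffian and $B=\infty$, then $\mathrm{App}\gtrsim_{\log}\max_{(\beta,t)\in\mathscr P}(E_t')^{-\beta/t}$.

The two sides agree whenever the upper bound is slower than the unconstrained rate $(WD)^{-2\gamma^*}$ of [DLLX26, Theorem 4.8]. They always agree for bounded width. Solving $E_d\ge W^2D^2$ and $E_d'\ge W^2D^2$ for $A$ gives the next result.

**Corollary 4.2.** Let $\mathscr P=\{(\alpha,d)\}$, let $B<\infty$, and assume (2). Then $\mathrm{App}\lesssim_{\log}(WD)^{-2\alpha/d}$ if and only if
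$$A\gtrsim_{\log}A_*:=(WD)^{2/d}\vee D\,(WD)^{1/d}.$$
For Pfaffian $\sigma$ and $B=\infty$, the condition $A\gtrsim_{\log}(WD)^{2/d}\vee DW^{1/d}$ remains necessary.

Thus $A_*$ is the constant in the best whole-cube version of [DLLX26, Theorem 4.10], for weights in this range. Consider, for example, bounded width and $A=D^{2/d}$, so that $A^d=D^2$. The optimal error is then $D^{-\frac\alpha d\cdot\frac{d+3}{d+1}}$, up to logarithms. For large $d$, almost half of the unconstrained exponent $2\alpha/d$ is lost.

The bound for $B=\infty$ applies directly to Assumption 5.2 of [DLLX26]. If that assumption and their approximation rate hold throughout $\mathcal H$ with a common $A$, then $A\gtrsim_{\log}D$, whatever the smoothness and dimension of the components. The dependence on $A$ in their risk bounds therefore cannot be treated as a constant over $\mathcal H$.

### 4.2 Effective Sample Size

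Suppose that $Y_i=f_0(X_i)+\xi_i$ for $i=1,\dots,n$, with $X_i$ uniform on $\Omega$ and $\xi_i$ standard normal, all independent.

**Theorem 4.3.** Assume (2), $B<\infty$, $A\le A_*$ and $E_d\le n$. Then
$$\inf_{\hat f}\ \sup_{f_0\in\mathcal F,\ \|f_0\|_\infty\le2}\mathbb E\|\hat f-f_0\|_{L^2(\Omega)}^2\asymp_{\log}\frac{E_d}{n}.$$

In this range, the effective sample size $n/(D^4W^6)$ of [DLLX26] improves to $n/E_d$, and no further.

## 5 Conclusion

Factorial bounds on the derivatives of a smooth DNN limit the information it can extract from its weights. We have determined this limit and the approximation and estimation rates it implies. Two gaps remain. For unrestricted weights, the exponent of $A^d/W$ is only located between $1/(d+1)$ and $1/d$. For $A>A_*$ and growing width, the entropy bounds differ by a factor of at most $W$.

## Supplementary Material

### S1 Proof of Theorem 3.1, Parts 1 and 3

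We use the following consequence of [BB12, Theorem 1.1]. Let a variety in $\mathbb R^{p+q}$ have real dimension $p$ and be defined by polynomials of degree at most $\Delta_0$. Then $s$ polynomials of degree at most $\Delta\ge2\Delta_0$ take at most
$$C^{p+q}(s\Delta)^p\Delta_0^{\,q} \tag{S1}$$
sign patterns in $\{-1,0,1\}^s$ on it, where $C$ is absolute. The case $q=0$ covers all of $\mathbb R^p$.

By (1), each $f\in\mathcal F$ is bounded by $A$ and is $A$-Lipschitz. Since $i^i\le e^ii!$, it also satisfies
$$|(y\cdot\nabla)^if(x)|\le i!\,(edA\|y\|_\infty)^i,\qquad x\in\Omega,\ i\ge1. \tag{S2}$$
Cut $\Omega$ into $O(A^d)$ cubes of side at most $1/(2edA)$. On each, $f$ is within $\varepsilon/2$ of a Taylor polynomial of degree $O(\log(1/\varepsilon))$. Rounding the coefficients gives the classical bound $H(\varepsilon)\lesssim A^d\log^{d+1}(A/\varepsilon)$. If $A^d\le W$, then $E_d=E_d'=A^d$. We may therefore assume $A^d\ge W$ when proving the bounds $E_d$ and $E_d'$.

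**Lemma S1.** For $L\ge1$ there are $1\le N\le e^{CL}\log(A/\varepsilon)$ and $a_0,\dots,a_N\in[0,1]$ such that
$$\Bigl|f(x)-\sum_{|\gamma|\le N}a_{|\gamma|}\frac{\mathrm D^\gamma f(x')}{\gamma!}(x-x')^\gamma\Bigr|\le\varepsilon$$
for all $f\in\mathcal F$ and all $x,x'\in\Omega$ with $\|x-x'\|_\infty\le L/A$.

*Proof.* Put $\vartheta=1/(4edL)$ and $q=e^{-1/\vartheta}$. By (S2), the function $h(s)=f(x'+s(x-x'))$ extends holomorphically to the $2\vartheta$-neighborhood of $[0,1]$, where $|h|\le A+1$. Let
$$\omega(\zeta)=-\vartheta\log\bigl(1-(1-q)\zeta\bigr).$$
It has nonnegative Taylor coefficients, with $\omega(0)=0$ and $\omega(1)=1$.

For $|\zeta|\le1+q/2$, the number $1-(1-q)\zeta$ has positive real part and modulus in $[q/2,2]$. Hence $\omega(\zeta)$ lies within $2\vartheta$ of $[0,1]$. By Cauchy's estimate, the degree-$N$ Taylor polynomial of $h\circ\omega$, evaluated at $1$, differs from $h(1)$ by at most $2(A+1)q^{-1}(1+q/2)^{-N}$. This is at most $\varepsilon$ for some $N$ of the stated size.

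That polynomial value equals $\sum_{i\le N}a_ih^{(i)}(0)/i!$, where $a_i$ is the sum of the coefficients of $\omega^i$ up to order $N$. Finally, $0\le a_i\le\omega(1)^i=1$. ∎

**Lemma S2.** There is $\rho_1\in(0,1\wedge(\rho_0/2))$ with the following property. For each $\eta\in(0,1/2)$, the real line splits into three intervals, and on the complex $\rho_1$-neighborhood of each, $\sigma$ is within $\eta$ of a real polynomial of degree $O(\log^2(1/\eta))$.

*Proof.* Put $T=C\log(1/\eta)$, and use $\sigma_\pm$ outside $[-T,T]$. On the ellipse with foci $\pm2T$ and semi-minor axis $\rho_0/2$, we have $|\sigma|=O(T)$. So the $j$-th Chebyshev coefficient of $\sigma$ on $[-2T,2T]$ is $O(Te^{-cj/T})$. For small $\rho_1$, the corresponding Chebyshev polynomial is at most $e^{cj/(2T)}$ within distance $\rho_1$ of $[-T,T]$. Truncate at degree $CT\log(T/\eta)$. ∎

Fix a set $\mathcal X\subset\Omega$ of $O((A/\varepsilon)^d)$ points that is $\varepsilon/A$-dense, and let $\mathcal T=\varepsilon\mathbb Z\cap[-2A,2A]$. For $1\le L\le A$, cut $\Omega$ into $J=\lceil A/L\rceil^d$ equal cubes with centers $x_j$. Write $\theta\in\mathbb R^P$ for the parameters.

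**Proof of part 1.** Put $\Lambda=\log(WDA/\varepsilon)+\log\log B$.

*Step 1: stability.* Let $x'\in\Omega$. Each gate is $CkB$-Lipschitz in the maximum norm while its complex arguments stay within $\rho_1$ of their values at $x'$. Put $\Gamma=(C'kB)^k$, with $C'$ large, and $\delta=\rho_1/\Gamma$.

Suppose the input moves by at most $\delta$ and each $\sigma$-gate makes an error of at most $\eta\le\delta$. By induction over the gates, every gate stays within $\rho_1$ of its value at $x'$. By the same induction, it differs by at most $\Gamma\eta$ from the exact computation at the moved input.

*Step 2: two precisions.* Take $N$ from Lemma S1, and put $N'=\lceil CN\log(\Gamma/\varepsilon)\rceil$ and $\eta=2^{-N'}\le\delta/5$. For each $\sigma$-gate $v$ and each $j$, Lemma S2 gives two polynomials valid near the argument of $v$ at $x_j$: a coarse one $p_{vj}$ of accuracy $\delta/5$, and a fine one $\bar p_{vj}$ of accuracy $\eta$. As $f$ varies there are at most $9^{kJ}$ selections. Fix one.

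Let $F_j(x,\tau)$ be the output when each $\sigma$-gate $v$ uses $p_{vj}+\tau(\bar p_{vj}-p_{vj})$. For $|\tau|\le2$, this polynomial is within $\delta$ of $\sigma$ on the relevant disc. For complex $x$ with $\|x-x_j\|_\infty\le\delta$, Step 1 then gives
$$|F_j(x,\tau)|\le B+1,\qquad |F_j(x,1)-f(x)|\le\Gamma\eta.$$
Let $\tilde F_j(x)$ be the degree-$N'$ Taylor polynomial of $F_j$ in $\tau$ at $0$, evaluated at $\tau=1$. Then $|\tilde F_j-f|\le(\Gamma+B+1)\eta$ on the same polydisc. By Cauchy's estimate, the Taylor coefficients of $\tilde F_j$ and $f$ at $x_j$ of order at most $N$ differ by at most
$$\delta^{-N}(\Gamma+B+1)\eta\le\varepsilon(N+1)^{-d}. \tag{S3}$$

*Step 3: degrees.* Let $y_{vj}$ be the value of gate $v$ of $F_j$ at $(x_j,0)$. The $kJ$ equations defining these values involve only the coarse polynomials, so their degree is $\Delta_0=O(\log^2\Gamma)$. They define the graph of a polynomial map $\theta\mapsto y$, which is a variety of real dimension $P$.

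Each gate of $F_j$ other than an input is a polynomial of degree at most $\Delta_1=O(N'^2)$ in $\theta$, $\tau$ and the earlier gates. Expand the gates in powers of $(x-x_j,\tau)$. We claim that a coefficient of order $i\ge1$ of the $v$-th gate is a polynomial in $(\theta,y)$ of degree at most $iv\Delta_1$.

Indeed, each term of that coefficient is a polynomial in $(\theta,y)$ of degree at most $\Delta_1$, multiplied by coefficients of earlier gates whose positive orders sum to at most $i$. By induction, its degree is at most $\Delta_1+i(v-1)\Delta_1\le iv\Delta_1$.

Insert the coefficients of $\tilde F_j$ into Lemma S1 and use (S3). For each $x\in\mathcal X$ we obtain a polynomial $\Pi_x$, depending on $f$ only through the selection, with
$$|\Pi_x(\theta,y)-f(x)|\le2\varepsilon,\qquad \deg\Pi_x\le\Delta:=2\Delta_0+(N+N')k\Delta_1.$$
Here $\log\Delta=O(L+\Lambda)$, whereas $\log\Delta_0=O(\Lambda)$.

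*Step 4: counting.* Suppose two networks have the same selection and the same signs of $\Pi_x-u$ for all $x\in\mathcal X$ and $u\in\mathcal T$. They then differ by at most $5\varepsilon$ on $\mathcal X$, and by at most $7\varepsilon$ on $\Omega$. By (S1),
$$H(7\varepsilon)\lesssim P(L+\Lambda)+kJ\Lambda\lesssim\Lambda\bigl(W^2DL+WD(A/L)^d\bigr).$$
Taking $L=(A^d/W)^{1/(d+1)}$ proves the bound $E_d$.

*Step 5: the bound $W^3D^2$.* This is the argument of [GJ95]. Replace $\sigma$ by the three-piece polynomial of accuracy $\varepsilon\delta$, which changes the output by at most $\varepsilon$. For each $x\in\mathcal X$ and each of the at most $3^k$ choices of pieces, every gate is a polynomial in $\theta$ of degree $e^{O(k\Lambda)}$.

Compare all these polynomials with the two breakpoints and with the elements of $\mathcal T$. The resulting $e^{O(k\Lambda)}$ signs determine, gate by gate, which pieces are used, and hence the modified output on $\mathcal X$ to within $\varepsilon$. By (S1) with $q=0$, we get $H(7\varepsilon)\lesssim Pk\Lambda$. ∎

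**Proof of part 3.** Let $y$ now list, at each $x_j$, the true gate values and the values of $\psi_1,\dots,\psi_r$ at the arguments of the $\sigma$-gates. It has $O(kJ)$ entries.

For $i\ge1$, the derivative $\sigma^{(i)}$ is a polynomial of degree $O(i)$ in $z,\psi_1,\dots,\psi_r$. The induction of Step 3 shows that a Taylor coefficient of order $i$ of the $v$-th gate is a polynomial in $(\theta,y)$ of degree $O(iv)$. So Lemma S1 gives polynomials $\Pi_x$ of degree $O(Nk)$.

Treat all entries of $(\theta,y)$ as free variables and apply (S1) with $q=0$. This gives
$$H(7\varepsilon)\lesssim(P+kJ)\bigl(L+\log(WDA/\varepsilon)\bigr).$$
Take $L=(A^d/W)^{1/d}$. ∎

### S2 Proof of Theorem 3.2

A *quadratic network* is a feedforward network with real parameters and activation $z^2$. Since $4zw=(z+w)^2-(z-w)^2$, one layer can carry a value forward, or multiply two affine combinations of stored values, using two neurons.

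Throughout, $\lambda$ is a large integer, $M=2^\lambda$ and $Q=M^2$.

**Lemma S3.** There are an absolute constant $c_1>0$ and a quadratic network $S$ of width $O(1)$ and depth $O(\lambda)$ such that, whenever $|\Re u|\le M$ and $|\Im u|\le c_1/\lambda^2$,
$$|S(u)|\le3,\qquad |S(u)|\le e^{-Q}\ \text{ if }\Re u\le-1,\qquad |S(u)-1|\le e^{-Q}\ \text{ if }\Re u\ge1.$$

*Proof.* Apply $p(s)=(3s-s^3)/2$ a total of $2\lambda$ times to $(2/3)^{2\lambda}u$, and call the result $s(u)$. On $[-M,M]$ this function is odd and increasing, with values in $[-1,1]$. Since $p(s)=\frac32s(1-s^2/3)$, we have
$$s(1)\ge1-\tfrac13\textstyle\sum_{i\ge1}(4/9)^i>\tfrac12.$$

Let $\delta_j$ be the distance between the $j$-th iterates for $u$ and for $\Re u$. Taylor's formula gives $\delta_{j+1}\le\frac32\delta_j(1+2\delta_j)$ while $\delta_j\le1$. By induction, $\delta_j\le2(2/3)^{2\lambda-j}|\Im u|$, because the factors $1+2\delta_j$ then have product at most $e^{8|\Im u|}\le2$. Hence $|s(u)-s(\Re u)|\le2|\Im u|$.

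With $r=10\lambda$, define
$$v=\bigl((2+s)/4\bigr)^r,\qquad w=(1-v)^{2^r},\qquad S=(1-w)^Q.$$
Repeated squaring computes these in depth $O(\lambda)$. We have $|v|\le(4/5)^r$, and $w=e^{-\zeta}$ with $\zeta=(1+s/2)^r(1+O(|v|))$. For small $c_1$ and large $\lambda$, it follows that $|\arg\zeta|\le1/(4\lambda)$.

If $|\zeta|\le4\lambda$, then $|w|\le1$ and $|\arg w|\le1<\pi/3$, so $|1-w|\le1$. Otherwise $|w|\le e^{-2\lambda}\le1/Q$. In both cases $|S|\le e$.

If $\Re u\le-1$, then $|1-w|\le|\zeta|\le2(4/5)^r\le1/e$. If $\Re u\ge1$, then $\Re\zeta\ge\frac12(6/5)^r\ge2Q$. These give the other two bounds. ∎

**Proposition S4.** Let $W,D\in\mathbb N_+$, $A\ge1$, $1\le m^d\le E_d\wedge W^2D^2$ and $0<\varepsilon<1/2$. Put $\lambda=\lceil C\log(2WDA/\varepsilon)\rceil$ and $\rho=c/(A\lambda^2)$, with $c$ small and $C$ large. Let $g$ be as in Theorem 3.2. Then some quadratic network of width $O(W)$ and depth $O(D\lambda^{2d+1})$ is within $\varepsilon$ of $g$ on $\Omega^\rho$. Its parameters, and its gate values on $\Omega^\rho$, are at most $e^{O(M)}$.

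*Proof.* We use cells of side $1/R$ and store $b$ coefficients in each weight, where
$$b=\lceil m^d/(W^2D)\rceil,\qquad R=m\wedge(Wb)^{1/d}.$$
Then
$$1\le R\le m\le A,\quad b\le D,\quad R^d\le Wb,\quad (m/R)^d\le WD,\quad Rb\le4A. \tag{S4}$$
The last inequality is clear if $b=1$. Otherwise $b\le2m^d/(W^2D)\le2(A^d/W)^{1/(d+1)}$, so $(Rb)^d\le Wb^{d+1}\le2^{d+1}A^d$.

*Step 1: local Fourier expansions.* Let
$$\varphi(y)=\sqrt{200\lambda/\pi}\int_{-1/4}^{1/4}e^{-200\lambda(y-t)^2}\,dt.$$
Its translates by $\frac12\mathbb Z$ sum to $1$ on $\mathbb C$. For $|\Im y|\le1/\lambda$,
$$|\varphi(y)|\le2\exp\bigl(-200\lambda(|\Re y|-1/4)_+^2\bigr). \tag{S5}$$
For a shift $a\in\{0,1/2\}^d$, write $y=Rz-a$ and put
$$g_\nu(z)=g(z)\prod_{l=1}^d\varphi(y_l-\nu_l),\qquad g^a=\sum_{\nu\in\mathbb Z^d}g_\nu,\qquad G_\nu(z)=\sum_{\mu\in\mathbb Z^d}g_\nu(z+\mu/R).$$
Since $g=\sum_ag^a$, it suffices to approximate one $g^a$.

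The periodic function $G_\nu$ is holomorphic and $O(1)$ for $\|\Im z\|_\infty\le1/(m\lambda)$. Its coefficient at $e^{2\pi\mathrm iRj\cdot z}$ is therefore $O(e^{-2\pi R\|j\|_1/(m\lambda)})$. Keeping the terms with $\|j\|_1\le\lambda^2m/R$ gives
$$G_\nu=C_1\sum_{h=1}^Kc_{\nu h}e_h+O(K/M)\quad\text{on }\Omega^\rho, \tag{S6}$$
where $c_{\nu h}\in[-1,1]$ and $K\asymp(\lambda^2m/R)^d=O(WD\lambda^{2d})$.

The functions $e_h$ do not depend on $\nu$. Each is $\cos\xi$ or $\sin\xi$ for a real linear form $\xi(z)$ with $|\xi|\le M$ and $|\Im\xi|\le1$ on $\Omega^\rho$. Such a pair is computed to accuracy $O(1/M)$ by $3\lambda$ iterations of $(u,v)\mapsto(u^2-v^2,2uv)$ from $(1,\xi/M^3)$. This holds because $(1\pm\mathrm i\xi/M^3)^{M^3}=e^{\pm\mathrm i\xi}+O(1/M)$. Write $\tilde e_h$ for the computed value of $e_h$, and $\tilde c_l$ for that of $\cos2\pi y_l$.

*Step 2: nested cutoffs.* For $0\le i\le b+1$, let
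$$t_i=-\frac34+\frac{i}{4(b+1)},\qquad Z_i=\{z\in\Omega^\rho:\ \min_l\cos(2\pi\Re y_l)\ge t_i\}.$$
These sets decrease with $i$. On $Z_0$ there is a unique $\nu(z)\in\mathbb Z^d$ with $\|\Re y-\nu(z)\|_\infty\le2/5$. Off $Z_{b+1}$, some $\Re y_l$ is at distance more than $1/3$ from $\mathbb Z$. So (S5) gives
$$G_{\nu(z)}(z)=g^a(z)+O(1/M)\ \text{ on }Z_0,\qquad g^a=O(1/M)\ \text{ off }Z_{b+1}. \tag{S7}$$

For $1\le i\le b+1$ and $\nu\in\mathbb Z^d\cap[-1,R+1]^d$, define
$$\chi_i=\prod_lS\Bigl(16(b+1)\bigl(\tilde c_l-\tfrac{t_{i-1}+t_i}2\bigr)\Bigr),\qquad I_\nu=\prod_lS\bigl(10+20(y_l-\nu_l)\bigr)\,S\bigl(10-20(y_l-\nu_l)\bigr).$$
Each argument of $S$ differs by $O(bR\rho+b/M)$ from the real number obtained by using $\Re y_l$ and the exact cosine. Because $Rb\le4A$, this difference is at most $c_1/\lambda^2$. Lemma S3 therefore gives:

- $|\chi_i|\le3^d$ and $|I_\nu|\le9^d$ on $\Omega^\rho$;
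- $\chi_i=1+O(e^{-Q})$ on $Z_i$, and $\chi_i=O(e^{-Q})$ off $Z_{i-1}$;
- $I_\nu=\mathbf 1\{\nu=\nu(z)\}+O(e^{-Q})$ on $Z_0$.

*Step 3: decoding.* Split the $K$ indices into groups of $b$, padding with zero terms, and consider one group $h_1,\dots,h_b$. Let $T_M$ be the Chebyshev polynomial of degree $M$, which is the $\lambda$-th iterate of $2u^2-1$.

The $T_M$-preimages of $\cos\psi$ include $\cos((\psi+2\pi j)/M)$ for all integers $j$. One of them lies within $\pi/M$ of any prescribed point of $[-1,1]$. Working backwards from $i=b$, choose $u_{\nu i}\in[-1,1]$ with
$$u_{\nu,i+1}=T_M(u_{\nu i}),\qquad |u_{\nu i}-c_{\nu h_i}|\le\pi/M.$$
The network stores only the numbers $u_{\nu1}$, and computes
$$U_1=\sum_\nu u_{\nu1}I_\nu,\qquad V_i=\chi_iU_i,\qquad U_{i+1}=T_M(V_i).$$

With $C_2=4\cdot3^d+1$, we claim that for $1\le i\le b$,
$$|U_i|\le C_2^M\ \text{ on }\Omega^\rho,\qquad |U_i-u_{\nu(z),i}|\le M^{3i}e^{-Q}\ \text{ on }Z_{i-1}. \tag{S8}$$
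Note that $M^{3b}e^{-Q}\le M^{-3}$. The case $i=1$ follows from Step 2. Assume (S8) for $i$.

On $Z_{i-1}$ we have $|V_i|\le2\cdot3^d$. Off $Z_{i-1}$ we have $|V_i|=O(C_2^Me^{-M^2})\le1$. Since $|T_M(v)|\le(2|v|+1)^M$, the first bound holds for $i+1$.

On $Z_i$ we have $|V_i-u_{\nu(z),i}|\le2M^{3i}e^{-Q}$. Since $|T_M'|=O(M^2)$ within distance $M^{-2}$ of $[-1,1]$, the second bound holds for $i+1$. This proves (S8). It also shows that $V_i=O(1)$ on $\Omega^\rho$ and $V_i=c_{\nu(z),h_i}+O(1/M)$ on $Z_b$.

The output for the shift $a$ is
$$C_1\chi_{b+1}\sum_{\text{groups}}\ \sum_{i=1}^bV_i\,\tilde e_{h_i}.$$
On $Z_b$, it equals $\chi_{b+1}g^a+O(K/M)=g^a+O(K/M)$, by (S6) and (S7). Off $Z_b$, both the output and $g^a$ are $O(K/M)$. Summing over the shifts gives an error of $O(K/M)\le\varepsilon$.

*Step 4: size.* Process $W$ groups in each round, carrying along $z$ and a running total.

To form their $W$ values $U_1$, compute the functions $I_\nu$ in batches of $W$, and add each batch to the accumulators through a $W\times W$ weight matrix. By (S4) there are $O(b)$ batches, each of depth $O(\lambda)$. Then perform the $b$ decoding steps. Each computes $\chi_i$, the $W$ required functions $\tilde e_h$ and $W$ copies of $T_M$, in depth $O(\lambda)$.

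A round thus has width $O(W)$ and depth $O(b\lambda)$. Since $b\le D$, there are $O(D\lambda^{2d}/b)$ rounds. The values computed inside $T_M$ are at most $e^{O(M)}$, and the parameters and all remaining values obey the same bound. ∎

**Proof of Theorem 3.2.** Apply Proposition S4 with $\varepsilon=(WDA)^{-\kappa}/2$ and with $(W,D,A)$ replaced by
$$\bigl(\lfloor W/C'\rfloor,\ \lfloor D/\log^{C'}(WDA)\rfloor,\ A/\log^{C'}(WDA)\bigr).$$
This lowers $E_d\wedge W^2D^2$ by at most a fixed power of the logarithm. For large $C'$, the quadratic network has width at most $W/2$ and depth at most $D$, and $1/\rho\le A/(2\sqrt d)$. Pad it with identity layers to depth $D$.

Choose a real $z_0$ with $\sigma''(z_0)\ne0$, and replace each square by
$$\frac{\sigma(z_0+\tau z)+\sigma(z_0-\tau z)-2\sigma(z_0)}{\tau^2\sigma''(z_0)}=z^2+O(\tau^2|z|^4),\qquad |\tau z|\le\rho_0/2.$$
On $\Omega^\rho$, each layer amplifies errors of size at most $1$ by a factor of at most $We^{O(M)}$. So for $\tau=\varepsilon(We^M)^{-C''D}$, the resulting $\sigma$-network $\phi$ is holomorphic near $\Omega^\rho$ and is within $\varepsilon$ of the quadratic network there.

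The width has doubled. The parameters and gate values are at most $\tau^{-O(1)}$, which is at most $B$ by (2), because $M$ is polynomial in $WDA$. Finally, $|\phi|\le2$ on $\Omega^\rho$, so Cauchy's estimate gives
$$\|\phi\|_{C^{\mathfrak m}(\Omega)}\le2\sqrt d\,(\mathfrak m/\rho)^{\mathfrak m}\le(A\mathfrak m)^{\mathfrak m}.\qquad∎$$

### S3 Remaining Proofs

**Proof of Theorem 3.1, part 2.** Let $m$ be the largest integer allowed in Theorem 3.2 with $\kappa=1$. By (2), we may assume $m\ge8$. For $\omega\in\{0,1\}^{\{1,\dots,m\}^d}$, put
$$g_\omega(z)=c_3\sum_\nu\omega_\nu\exp\Bigl(-C_3\sum_l(mz_l-\nu_l+1/2)^2\Bigr).$$
On the real ball of radius $1/(m\sqrt{C_3})$ about its center, each Gaussian is at least $1/e$. For large $C_3$, the others sum to at most $1/(2e)$ there. For small $c_3$, we also have $|g_\omega|\le1$ on the tube $\|\Im z\|_\infty<1/m$.

Hence $|g_\omega-g_{\omega'}|\ge c_3/(2e)$ on every ball where $\omega_\nu\ne\omega_\nu'$. By the Varshamov–Gilbert bound [Tsy09, Lemma 2.9], at least $2^{m^d/8}$ vectors $\omega$ differ pairwise in at least $m^d/8$ places. The corresponding functions are separated by a constant in $L^2(\Omega)$.

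Theorem 3.2 turns them into $2^{m^d/8}$ members of $\mathcal F$ that are bounded by $2$ and separated by a constant in $L^2(\Omega)$, hence also in $L^\infty(\Omega)$. ∎

**Proof of Theorem 4.1.** *Lower bounds.* Fix $(\beta,t)\in\mathscr P$. At every level above the first, use a component that equals a small multiple of its first argument on the relevant bounded set. This shows that $\mathcal H$ contains a fixed ball of $\beta$-smooth functions of $x_1,\dots,x_t$. For small $\varepsilon$, that ball has $2\varepsilon$-entropy at least $c\varepsilon^{-t/\beta}$ [KT59].

Setting the other inputs to zero maps $\mathcal F$ into the corresponding class in dimension $t$. If $\mathrm{App}<\varepsilon$, Theorem 3.1 therefore gives $\varepsilon^{-t/\beta}\lesssim_{\log}E_t\wedge W^3D^2$, or $\varepsilon^{-t/\beta}\lesssim_{\log}E_t'$ when $B=\infty$. This fails when $\varepsilon$ is the claimed rate divided by a sufficiently large logarithmic factor.

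*Upper bound.* For a component $g$ of type $(\beta,t)$, let $m^t=(E_t\wedge W^2D^2)/\log^C(WDA)$. Let $\bar g$ be the convolution of $g$, at scale $1/m$, with a real kernel whose Fourier transform is smooth, compactly supported and equal to $1$ near the origin.

Then $\bar g$ is entire and $\|\bar g-g\|_{L^\infty(\mathbb R^t)}=O(m^{-\beta})$. Bounded imaginary shifts of the kernel have bounded $L^1$ norm, and $g$ is bounded and Lipschitz. So $\bar g$ and $\nabla\bar g$ are $O(1)$ on any tube of width $O(1/m)$. Composing the functions $\bar g$ gives a function $\bar f$ whose distance from $f_0$ is within the asserted bound.

Rescale affinely and apply Proposition S4 in dimension $t$, with $(W,D,A)$ reduced as in the proof of Theorem 3.2 and $\varepsilon=(WDA)^{-\kappa}$ for large $\kappa$. This gives a quadratic network $\tilde g$ within $O(\varepsilon)$ of $\bar g$ on the complex $\rho$-neighborhood of a fixed cube containing all real arguments of $\bar g$. On that neighborhood,
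$$|\tilde g(w)-\bar g(w')|\le C(\varepsilon+\|w-w'\|_\infty).$$

Compose the networks $\tilde g$, and let $\|z-x\|_\infty\le c'\rho$ with $x\in\Omega$ and $c'$ small. By induction on the level, each node at $z$ lies within $O(\varepsilon+\|z-x\|_\infty)<\rho$ of the corresponding node of $\bar f$ at $x$. The composition is thus $O(1)$ on $\Omega^{c'\rho}$ and within $O(\varepsilon)$ of $\bar f$ on $\Omega$.

The number of nodes is bounded, so width and depth grow by constant factors. Convert to a $\sigma$-network and apply Cauchy's estimate as in the proof of Theorem 3.2. ∎

**Proof of Theorem 4.3.** Least squares over a $1/n$-net of a uniformly bounded class containing $f_0$ has squared $L^2$ risk $O((H(1/n)+1)/n)$ [SH20, Lemma 4]. Part 1 of Theorem 3.1 gives the upper bound.

For the lower bound, $A\le A_*$ implies $E_d\le W^2D^2$. The packing constructed above therefore has $m^d\asymp_{\log}E_d$. Multiply its output layers by $c\sqrt{m^d/n}\le1$. The networks remain in the class, and their squared $L^2$ distances are at least a constant times $m^d/n$. Their pairwise Kullback–Leibler divergences are at most $8c^2m^d$, while their number is at least $2^{m^d/8}$. For small $c$, Fano's method [Tsy09, Theorem 2.5] gives risk $\gtrsim m^d/n$. ∎
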